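# Saddle Avoidance in Decentralized Learning: A Sharp Learning-Rate Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomly initialized gradient descent avoids strict saddle points, which explains why it solves many nonconvex learning problems globally. When the data are split among clients that only average their models with neighbors, the learning rate must vanish for the clients to agree. Whether the resulting algorithm, decentralized gradient descent, keeps the guarantee has remained open: earlier results rely on exciting noise, continuous time or a constant learning rate. Here we show that the answer changes at the learning rate $1/\sqrt t$. For analytic losses and rates $o(1/\sqrt t)$, almost every bounded run has only second-order stationary limit points. This holds on directed and time-varying networks, and even when all clients share one initial model. For the common rate $c/\sqrt t$, with any $c>0$, and for every slower power law, the guarantee is false. We give three quartic losses on which centralized gradient descent finds a global minimizer, while the decentralized algorithm approaches a circle of strict saddles from an open set of initializations.

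---

Many nonconvex learning problems have a benign landscape: every critical point is either a global minimizer or has a direction of negative curvature. Randomly initialized gradient descent almost never converges to a point of the second kind [1], even when its learning rate vanishes [2]. No noise has to be added.

Decentralized gradient descent (DGD) is the basic way to train such models without a server [3]. Each client averages its neighbors' models and takes a step on its own loss. With a vanishing learning rate, DGD reaches the centralized optimum for smooth strongly convex losses [4]. For nonconvex losses on a fixed undirected graph, its limit points are critical for the rates $t^{-\gamma}$, $0<\gamma\le1$ [5]. Its bounded iterates converge under a Łojasiewicz inequality when $\gamma>1/2$ [6]. These nonconvex results do not distinguish minimizers from saddles.

Second-order results are more limited. With a constant learning rate on a fixed undirected graph, DGD reaches a neighborhood of a second-order stationary point [7]. Gradient noise can also drive the escape [8, 9]. The closest work is by Swenson, Murray, Poor and Kar, who allow vanishing rates in continuous time [10] or with sufficiently exciting noise [11]. They assume a nonsingular Hessian at the saddle, a continuity condition on eigenvectors, and a fixed undirected graph. They name general strict saddles as an open direction and the graph assumption as a strong restriction [11]. Moreover, the noiseless results exclude a null set in the joint space of all clients' models. This says nothing about giving every client the same random model, since those initial states already form a null set.

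Here we determine when DGD avoids saddles. We prove that: 1) it almost never converges to a strict saddle, on networks that may be directed and time-varying, with shared or independent initialization; 2) the same holds for minibatch gradients, with no excitation assumption; 3) for analytic losses and learning rates $o(1/\sqrt t)$, strict saddles are not even limit points; 4) at the rate $1/\sqrt t$ the network itself can stabilize a continuum of strict saddles, so the threshold is sharp.

## Saddle avoidance in decentralized learning

### A. Problem formulation

There are $K$ clients. Client $k$ holds a loss $F_k$ and a model $w_k\in\mathbb R^n$, and the global objective is $F=\frac1K\sum_kF_k$. DGD is the iteration

$$w_k(t+1)=\sum_{j}W_{kj}(t)\,w_j(t)-\eta_t\nabla F_k(w_k(t)).\tag{1}$$

A critical point of $F$ is *second-order stationary* if its Hessian is positive semidefinite, and a *strict saddle* otherwise. Strict saddles may be degenerate and need not be isolated. We call $F$ *benign* if every second-order stationary point is a global minimizer. The performance gap of a run is

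$$\Delta=\limsup_{t\to\infty}\max_kF(w_k(t))-\inf F.$$

The question is whether random initialization makes all limit points second-order stationary, and hence gives $\Delta=0$ on benign objectives.

Write $w_k(0)=x+v_k$ with $\sum_kv_k=0$. Our guarantees hold for *every* choice of the offsets $v_k$ and Lebesgue-almost every $x\in\mathbb R^n$. Taking $v_k=0$ covers a shared random initialization. The exceptional events are Borel, so Fubini's theorem also covers every initialization with a joint density.

### B. Guarantees for decentralized gradient descent

Let $J=\frac1K\mathbf 1\mathbf 1^T$.

**Assumption 1.** Each $W(t)$ is doubly stochastic. There are $M\ge1$ and $\lambda\in(0,1)$ such that $\|W(t-1)\cdots W(s)-J\|\le M\lambda^{t-s}$ for all $t>s$.

This holds if the diagonals are positive, the positive weights are bounded below, and the union of the graphs over every window of some fixed length is strongly connected [12]. Individual matrices may be singular or nonsymmetric, and individual graphs may be disconnected.

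**Assumption 2.** Each $F_k$ is $C^2$ on an open convex set $\Omega\subseteq\mathbb R^n$, and $\|\nabla^2F_k\|\le L$ there.

**Assumption 3.** The learning rates satisfy $0<\eta_t\le\frac{1-\lambda}{4ML}$, $\eta_t\to0$ and $\sum_t\eta_t=\infty$.

A run is *confined* if all its iterates lie in a compact subset of $\Omega$. For $\Omega=\mathbb R^n$ this means that it is bounded.

**Theorem 1.** *Let Assumptions 1–3 hold, and fix the offsets.*

*(a) The set of $x$ for which the run is confined and the clients converge to a strict saddle of $F$ has measure zero.*

*(b) Suppose that each $F_k$ is the mean of finitely many sample losses satisfying Assumption 2. Let (1) use uniformly drawn minibatches, independent across iterations, and let $\sum_t\eta_t^2<\infty$. Then (a) holds for almost every sequence of draws.*

*Proof:* Supplementary Information, S2. ∎

Theorem 1 does not prevent a run from wandering forever along a set of saddles. The next result does. It uses the Kurdyka–Łojasiewicz (KL) property, recalled in Materials and Methods, which every real analytic function has.

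**Theorem 2.** *Let Assumptions 1–3 hold, let $F$ have the KL property, and suppose that*

$$\sqrt t\,\eta_t\to0.\tag{2}$$

*Fix the offsets. For almost every $x$ whose run is confined, the clients reach consensus and every limit point is second-order stationary. If $F$ is benign, then $\Delta=0$.*

*Proof:* Supplementary Information, S3. ∎

For nonincreasing rates, (2) is strictly weaker than square summability. For example, it allows rates of order $1/(\sqrt t\log\log t)$. Both theorems also hold when the gradient step precedes the averaging (see S1). That variant includes federated averaging with full participation and a bounded number of local steps.

### C. An illustrative counterexample

We now show that (2) is sharp. Identify $\mathbb R^2$ with $\mathbb C$, write $^*$ for conjugation, and let $\langle u,v\rangle=\mathrm{Re}(uv^*)$. Fix $0<\epsilon\le1/15$ and an integer $m$ with $(\pi/m)^2\le\epsilon/2$. Put

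$$\omega=e^{2\pi i/3},\qquad p_j=e^{2\pi ij/m},\qquad h_j(u)=|u-p_j|^2-\epsilon\quad(1\le j\le m).$$

The model is $w=(u,z,y)\in\mathbb C\times\mathbb R\times\mathbb R^m$. Three clients, indexed modulo 3, hold the quartic losses $F_k=F-z\langle\omega^k,u\rangle$, whose mean is

$$F(w)=\tfrac14(|u|^2-1)^2+\tfrac12z^2+\tfrac12\sum_{j=1}^mh_j(u)y_j^2+\tfrac14\|y\|^4.\tag{3}$$

On $\Omega=\{|u|<2,\ |z|<2,\ \|y\|<2\}$, their gradients and Hessians are bounded by absolute constants. Every point of the circle

$$\mathcal S=\{|u|=1,\ z=0,\ y=0\}$$

is critical, has $F=0$, and has the Hessian eigenvalue $\min_jh_j(u)\le-\epsilon/2$. Thus $\mathcal S$ consists of strict saddles. Below, $\eta_*>0$ is a sufficiently small absolute constant.

#### 1) Centralized gradient descent

**Proposition 1.** *The objective (3) is benign and has minimum $-\epsilon^2/4$. If $0<\eta_t\le\eta_*$, $\eta_t\to0$ and $\sum_t\eta_t=\infty$, then gradient descent on $F$ converges to a global minimizer from almost every $x$ with $F(x)\le1$.*

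*Proof:* Supplementary Information, S4. ∎

#### 2) Decentralized gradient descent

Consider either of two networks.

- *Fixed directed ring.* Client $k$ averages its own model and that of client $k-1$ with equal weights.
- *Undirected round-robin gossip.* At iteration $t$, clients $t+1$ and $t+2$ average their models, and client $t$ keeps its own.

Both satisfy Assumption 1 with $M=2$ and $\lambda=1/2$.

**Theorem 3.** *Let $c>0$ and $\epsilon\le e^{-60/c}/15$. Let $\eta_t\le\eta_*$ be nonincreasing, with*

$$\eta_t\to0,\qquad \eta_{t+1}/\eta_t\to1,\qquad \liminf_{t\to\infty}t\eta_t^2>c.$$

*Then there is $r_0>0$ such that the following holds on both networks. Suppose that all clients start within distance $r_0$ of one point $(u,z,0)$ with $\big||u|-1\big|\le\frac14$ and $|z|\le\frac14$. Then the run is confined, the clients reach consensus, and their distance to $\mathcal S$ tends to zero. Every limit point is a strict saddle, and $\Delta=\epsilon^2/4$.*

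*Proof:* Supplementary Information, S5. ∎

The clients disagree by an amount of order $\eta_t$, and this turns their mean around the circle by an angle of order $\eta_t^2$ per step. At every location some coordinate $y_j$ is unstable. But the run moves on before that coordinate can undo the contraction it received on the far side of the circle.

#### 3) Summary

For $\eta_t=\delta/(t+\Gamma)^\gamma$, with $0<\gamma\le1$ and $\Gamma$ large, the second-order guarantee holds for all analytic losses and all networks in Assumption 1 **if and only if $\gamma>1/2$**. One instance, with $\epsilon=1/50$ and $m=32$, defeats every $\gamma<1/2$ (take $c=60$). At $\gamma=1/2$ the instance depends on $\delta$.

The failure can also be made likely. Replace each loss by $A^2F_k(w^\circ+w/A)$, where $w^\circ\in\mathcal S$. This preserves $L$ and the curvature at the saddles, and enlarges the trapped ball to radius $Ar_0$ about the origin. For a given schedule and initial distribution, the failure probability tends to one as $A\to\infty$.

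## Discussions

The threshold comes from comparing two clocks. Let $\tau_t=\sum_{s<t}\eta_s$. A typical run can be exponentially close, in $\tau_t$, to the stable set of a saddle, so it may need a further time of order $\tau_t$ to leave. In that time the network can move it a distance of order $\eta_t\tau_t$. For nonincreasing rates, this product tends to zero exactly when (2) holds.

The results have three limitations. First, they are asymptotic and give no escape time. The counterexample uses the exact symmetries $y_j\mapsto-y_j$, and it does not conflict with escape results that assume noise in the unstable directions [8, 11].

Second, the threshold concerns the whole class of networks in Assumption 1. We do not claim that it is necessary for a fixed symmetric matrix. Theorem 2 also assumes confinement; S1 gives a sufficient condition.

Finally, irregular schedules that satisfy the hypotheses of neither Theorem 2 nor Theorem 3 are not classified. For minibatch gradients we prove only Theorem 1.

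## Materials and Methods

**The KL property.** A $C^1$ function $F$ has this property if for every point $p$ there are $a>0$ and a continuous concave $\varphi:[0,a)\to[0,\infty)$ such that

$$\varphi'(F(w)-F(p))\,\|\nabla F(w)\|\ge1\tag{4}$$

for all $w$ near $p$ with $0<F(w)-F(p)<a$. Here $\varphi(0)=0$, and $\varphi$ is $C^1$ with $\varphi'>0$ on $(0,a)$. Analytic functions and functions definable in an o-minimal structure have the property [13, 14]. If $F$ is constant on a compact set, one pair $(a,\varphi)$ works on a neighborhood of that set [15, Lemma 6].

**Origin of the techniques.** Splitting DGD into mean and disagreement is standard [3, 4]. Invariant cones are a classical tool for stable and inertial manifolds [16], and adding an error tail to the objective is common in KL analyses such as [6]. The trap is related to delayed loss of stability in slow–fast systems [17]. To our knowledge, the threshold and the stabilization of saddles by a network are new.

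## Supplementary Information

### S1. Mean and disagreement

For a stack $\mathbf v=(v_k)_k$, let $\bar v$ be its mean, $\mathbf v^\perp=(v_k-\bar v)_k$, and $\|\mathbf v\|^2=\frac1K\sum_k\|v_k\|^2$. Put $\mathbf g(t)=(\nabla F_k(w_k(t)))_k$, $d_t=\|\mathbf w^\perp(t)\|$ and $\tau_t=\sum_{s<t}\eta_s$. Averaging (1), and unrolling its disagreement part, gives

$$\bar w(t+1)=\bar w(t)-\eta_t\bar g(t),\qquad d_t\le M\lambda^td_0+M\sum_{s<t}\lambda^{t-1-s}\eta_s\|\mathbf g(s)\|.\tag{5}$$

By linearity, (5) also holds for the difference of two runs, with the difference of their gradients. It remains true if the gradient step precedes the averaging, because $W(t)$ preserves means and does not increase norms. Theorems 1 and 2 use the algorithm only through these relations.

As an example of confinement, let $\Omega=\mathbb R^n$ and $F_k=f_k+\frac\ell2\|w\|^2$, with $\|\nabla f_k\|\le G$ and $0<\ell\le L$. Then (5) gives

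$$\|\bar w(t+1)\|\le(1-\ell\eta_t)\|\bar w(t)\|+G\eta_t,\qquad d_t\le Md_0+\tfrac14\max_{s<t}d_s+\tfrac G{4L},$$

so every run is bounded.

Fix the offsets, and let $X$ be the set of $x$ whose run stays in $\Omega$. For $x,x'\in X$, let $a_t$ be the mean of the difference of the two runs, and let $b_t$ be the norm of its disagreement part. Thus $a_0=x-x'$ and $b_0=0$.

**Lemma 1.** *There is a sequence $\kappa_t\to0$, independent of $x$ and $x'$, such that*

$$b_t\le\kappa_t\|a_t\|,\qquad\|a_t\|\ge e^{-4L\tau_t}\|x-x'\|.$$

*Proof.* Let $q=(1+\lambda)/2$ and

$$\kappa_t=2ML\sum_{s<t}\lambda^{t-1-s}q^{s-t}\eta_s.$$

Since $\sum_{j\ge0}\lambda^jq^{-j-1}=2/(1-\lambda)$, Assumption 3 gives $\kappa_t\le1$ and $\kappa_t\to0$.

Suppose inductively that $b_s\le\|a_s\|$ for all $s<t$. At each such time the gradient stacks differ by at most $2L\|a_s\|$. By (5),

$$\|a_{s+1}\|\ge(1-2L\eta_s)\|a_s\|\ge q\|a_s\|.$$

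Hence $\|a_s\|\le q^{s-t}\|a_t\|$, and the second relation in (5) gives $b_t\le\kappa_t\|a_t\|$. This closes the induction. Finally, $2L\eta_s\le1/2$ implies $1-2L\eta_s\ge e^{-4L\eta_s}$. ∎

### S2. Proof of Theorem 1

Write $\operatorname{vol}$ for Lebesgue outer measure on $\mathbb R^n$.

**Lemma 2.** *Suppose that $p\in\Omega$ and $H=\nabla^2F(p)$ has a negative eigenvalue. There are an open ball $U\subset\Omega$ centered at $p$ and $\mu>0$ with the following property. Let $E_{s,t}$ be the set of $x\in X$ for which all clients lie in $U$ at times $s,\dots,t$. Then, for all large $s$ and all $t\ge s$,*

$$\operatorname{vol}(E_{s,t})\le\exp\big(4nL\tau_s-\mu(\tau_t-\tau_s)\big).\tag{6}$$

*Proof.* Let $-4\mu$ be the negative eigenvalue of $H$ closest to zero. Choose $U$ of diameter at most one so that $\|\nabla^2F_k(w)-\nabla^2F_k(p)\|\le\mu/4$ on $U$ for every $k$.

Take two points of $E_{s,t}$ and a time $s\le r<t$. Write each client's gradient difference as its Hessian, averaged along a segment in $U$, times its model difference. By Lemma 1,

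$$a_{r+1}=(I-\eta_rH)a_r+\eta_r\xi_r,\qquad\|\xi_r\|\le(\mu/4+L\kappa_r)\|a_r\|.\tag{7}$$

For large $s$ we therefore have $\|\xi_r\|\le\frac\mu2\|a_r\|$.

Let $a^-$ and $a^+$ be the projections of $a$ onto the negative and nonnegative eigenspaces of $H$, and let $D_r=\|a_r^-\|-\|a_r^+\|$. The matrix $I-\eta_rH$ expands the first space by at least $1+4\mu\eta_r$ and does not expand the second. If $D_r\ge0$, then $\|a_r\|\le2\|a_r^-\|$, so

$$D_{r+1}\ge D_r+4\mu\eta_r\|a_r^-\|-\mu\eta_r\|a_r\|\ge(1+2\mu\eta_r)D_r\ge e^{\mu\eta_r}D_r.$$

Since $D_t\le\operatorname{diam}U\le1$, it follows that $D_s\le e^{-\mu(\tau_t-\tau_s)}$.

Let $Z$ be the closure of the set of means $\bar w(s)$ arising from $E_{s,t}$. The bound on $D_s$ extends by continuity to all pairs of points in $Z$. Thus every line parallel to a fixed negative eigenvector meets $Z$ in a set of diameter at most $e^{-\mu(\tau_t-\tau_s)}$. As $\operatorname{diam}Z\le1$, Fubini's theorem bounds $\operatorname{vol}(Z)$ by the same number.

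By Lemma 1, the map $x\mapsto\bar w(s)$ is injective on $X$ and its inverse is $e^{4L\tau_s}$-Lipschitz. The inverse therefore multiplies outer measure by at most $e^{4nL\tau_s}$, which proves (6). ∎

Say that a run *lingers* at $p$ if, for every neighborhood $U$ of $p$ and every $R>1$, there are arbitrarily large $s$ such that all clients lie in $U$ at every time $t\ge s$ with $\tau_t\le R\tau_s$.

**Lemma 3.** *For almost every $x\in X$, the run lingers at no point of $\Omega$ where $\nabla^2F$ has a negative eigenvalue.*

*Proof.* Countably many of the balls from Lemma 2 cover all such points. Fix one of them, with its constant $\mu$, and choose an integer $N$ with $\mu(N-1)\ge4nL+1$. Let $s(j)=\min\{s:\tau_s\ge j\}$, so that $\tau_{s(j)}=j+O(1)$. By (6),

$$\operatorname{vol}(E_{s(j),s(Nj)})=O(e^{-j}).$$

By the Borel–Cantelli lemma, almost every $x$ belongs to only finitely many of these sets.

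Suppose that a run lingers at a point of this ball. Take $R=2N$ and a large $s$ from the definition, and put $j=\lceil\tau_s\rceil$. Then $s(j)\ge s$ and $\tau_{s(Nj)}\le2N\tau_s$, so $x\in E_{s(j),s(Nj)}$. This happens for infinitely many $j$, so $x$ lies in the null set. ∎

A convergent run lingers at its limit, so Lemma 3 proves Theorem 1(a).

For (b), choose each ball so that every *sample* Hessian stays within $\mu/4$ of its value at the center $p$. The countable cover then does not depend on the draws. Let $H_r$ be the Hessian at $p$ of the mean of the clients' minibatch losses at iteration $r$. The matrices $H_r-H$ are independent, bounded and centered. Since $\sum_r\eta_r^2<\infty$, almost surely the tails

$$S_r=\sum_{l\ge r}\eta_l(H_l-H)$$

exist and tend to zero at every center of the cover. Fix such a sequence of draws.

Lemma 1 is unchanged, and (7) holds with $H_r$ in place of $H$. For $\tilde a_r=(I-S_r)a_r$, substitution gives

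$$\tilde a_{r+1}=(I-\eta_rH)\tilde a_r+\eta_r\big[(I-S_{r+1})\xi_r+(S_{r+1}H_r-HS_r)a_r\big].$$

For large $r$ the bracket has norm at most $\frac\mu2\|\tilde a_r\|$, and both $I-S_r$ and its inverse have norm at most 2. Applying the proof of Lemma 2 to $\tilde a_r$ and $(I-S_s)Z$ gives (6) with an extra factor $4^n$. Lemma 3, and hence (b), follow as before. ∎

### S3. Proof of Theorem 2

Fix a confined run. We show that it lingers at every limit point.

Its gradients are bounded. Splitting the sum in (5) at $t/2$ and using (2) gives $d_t=o(t^{-1/2})$, so the clients reach consensus. Moreover,

$$\bar w(t+1)=\bar w(t)-\eta_t\big(\nabla F(\bar w(t))+\xi_t\big),\qquad\|\xi_t\|\le Ld_t=o(t^{-1/2}).$$

Let $G_t=\|\nabla F(\bar w(t))\|$. Since $L\eta_t\le1$, smoothness gives

$$F(\bar w(t+1))\le F(\bar w(t))-\tfrac12\eta_tG_t^2+\tfrac12\eta_t\|\xi_t\|^2.$$

Put $B_t=\frac12\sum_{r\ge t}\eta_r\|\xi_r\|^2=o(t^{-1/2})$. The sequence $F(\bar w(t))+B_t$ is bounded and nonincreasing, so it has a limit $F_\infty$. For $V_t=F(\bar w(t))+B_t-F_\infty$ we obtain

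$$V_t\downarrow0,\qquad V_t-V_{t+1}\ge\tfrac12\eta_tG_t^2.\tag{8}$$

The set of limit points is compact, and $F=F_\infty$ on it. Hence (4) holds, with a single $\varphi$, at $\bar w(t)$ for every large $t$ with $F(\bar w(t))>F_\infty$.

Fix $R>1$, a large $s$, and $t\ge s$ with $\tau_t\le R\tau_s$. Split the indices $r\in[s,t)$ into two groups.

*Indices with $V_r>2B_s$.* Here $F(\bar w(r))-F_\infty>V_r/2>0$. Since $\varphi'$ is nonincreasing, $\varphi'(V_r/2)G_r\ge1$. Concavity and (8) give

$$\varphi(V_r/2)-\varphi(V_{r+1}/2)\ge\tfrac14\eta_rG_r.$$

These indices contribute at most $4\varphi(V_s/2)$ to $\sum\eta_rG_r$.

*Indices with $V_r\le2B_s$.* They form a final segment, on which $\sum\eta_rG_r^2\le4B_s$ by (8). By Cauchy–Schwarz they contribute at most $2\sqrt{R\tau_sB_s}$.

Adding the errors $\xi_r$, we find

$$\|\bar w(t)-\bar w(s)\|\le4\varphi(V_s/2)+2\sqrt{R\tau_sB_s}+R\tau_s\sup_{r\ge s}\|\xi_r\|.\tag{9}$$

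Condition (2) gives $\tau_s=o(\sqrt s)$, so the right side tends to zero as $s\to\infty$. Together with $d_t\to0$, this shows that the run lingers at every limit point $p$.

If $\nabla F(p)\ne0$, lingering with $R=2$ makes $\sum_{r\ge s}\eta_rG_r^2$ at least a fixed positive multiple of $\tau_s$ for arbitrarily large $s$. This contradicts (8), so $p$ is critical. By Lemma 3, for almost every $x$ all such points have positive semidefinite Hessian. If $F$ is benign they are global minimizers, and compactness gives $\Delta=0$. ∎

### S4. Proof of Proposition 1

We have $F\ge-\frac\epsilon2\|y\|^2+\frac14\|y\|^4\ge-\epsilon^2/4$, with equality at $(p_j,0,\pm\sqrt\epsilon\,e_j)$. Critical points satisfy $z=0$ and

$$(h_j(u)+\|y\|^2)y_j=0\ \ \text{for all }j,\qquad(|u|^2-1)u+\sum_jy_j^2(u-p_j)=0.$$

There are three cases.

- *$y=0$.* Either $u=0$, where $\nabla^2_{uu}F=-I$, or the point lies on $\mathcal S$. Both are strict saddles.
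- *$y_jy_l\ne0$ for some $j\ne l$.* Then $h_j(u)=h_l(u)=-\|y\|^2$. For $v=y_le_j-y_je_l$ we have $v^T\nabla^2_{yy}F\,v=0$, but $\nabla^2_{uy}F\,v=2y_jy_l(p_l-p_j)\ne0$. The Hessian is not positive semidefinite.
- *Exactly one $y_j$ is nonzero.* Then $y_j^2=\epsilon-|u-p_j|^2$ and $(|u|^2-1+y_j^2)u=y_j^2p_j$. Hence $u=\varrho p_j$ with $\varrho>0$, and $(\varrho-1)(\varrho^2+\varrho+y_j^2)=0$. So $u=p_j$ and $y_j^2=\epsilon$, which is a global minimizer.

Thus $F$ is benign.

Outside $\Omega$ we have $F>3/2$. By the descent inequality, a gradient step with $\eta_t\le1/L$ from $\{F\le1\}$ cannot reach $\partial\Omega$, and it stays in that compact set. Apply S3 with $K=1$. Now $\xi_t=B_t=0$, so (2) is not needed, and (9) reads $\|w(t)-w(s)\|\le4\varphi(V_s/2)$ for all $t\ge s$. The run therefore converges, and its limit is critical by (8). By Theorem 1, for almost every $x$ the limit is second-order stationary, hence a global minimizer. ∎

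### S5. Proof of Theorem 3

Write $w_k(t)=(u_k(t),z_k(t),y^{(k)}(t))$. Let $\bar u_t$ and $\bar z_t$ be the means of the first two components, and let $\mathbf y(t)$ be the stack of the third. Take $r_0\le\eta_0$. Let $T_*\le\infty$ be the first time at which $\|\mathbf y(t)\|>\eta_t$. We estimate the run up to $T_*$ and then show that $T_*=\infty$ when $r_0$ is small.

**Step 1: reduced equations.** Define $\zeta_t=\frac13\sum_k\omega^kz_k(t)$, so that $|\zeta_t|\le d_t$. The averaging step acts on $\zeta$ by the real-linear map

$$A_t\zeta=\tfrac12(1+\omega)\zeta\quad\text{(ring)},\qquad A_t\zeta=\tfrac12(\zeta+\omega^{2t}\zeta^*)\quad\text{(gossip)}.$$

The first map has norm $1/2$. The second is the orthogonal projection onto the line $\mathbb R\omega^t$, and consecutive lines meet at $60^\circ$. In both cases a product of $l$ consecutive maps has norm at most $2^{1-l}$. Since $A_t$ represents $W(t)$ on $\mathbf 1^\perp$, this also verifies Assumption 1.

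Suppose that $t<T_*$ and that all clients are in $\Omega$ at time $t$. Then, with absolute implied constants,

$$\begin{aligned}
\bar u_{t+1}&=\big(1-\eta_t(|\bar u_t|^2-1)\big)\bar u_t+\eta_t\zeta_t+O(\eta_td_t^2+\eta_t^3),\\
\bar z_{t+1}&=(1-\eta_t)\bar z_t+O(\eta_td_t),\\
\zeta_{t+1}&=A_t\zeta_t+\tfrac12\eta_t\bar u_t+O(\eta_td_t).
\end{aligned}\tag{10}$$

In the first line, the linear Taylor terms of $(|u|^2-1)u$ cancel in the mean, and the $y$-terms of the gradient are $O(\|\mathbf y\|^2)=O(\eta_t^2)$. The other two lines use $\sum_k\omega^k=0$ and $\frac13\sum_k\omega^k\langle\omega^k,u\rangle=u/2$.

**Step 2: confinement.** Let $\rho_t=\max\{\big||\bar u_t|-1\big|,|\bar z_t|\}$. Initially $\rho_0\le1/2$ and $d_0\le\eta_0$. Suppose that $t<T_*$, that the clients have stayed in $\Omega$ through time $t$, and that $\rho_t\le1/2$. We use the identity

$$\varrho\big(1-\eta(\varrho^2-1)\big)-1=(\varrho-1)\big(1-\eta\varrho(\varrho+1)\big).$$

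Together with (5) and (10), it gives, for an absolute constant $C$,

$$d_{t+1}\le C\sum_{s\le t}2^{s-t}\eta_s\le2C\eta_*,\qquad\rho_{t+1}\le(1-\tfrac12\eta_t)\rho_t+C\eta_t(d_t+\eta_t).\tag{11}$$

For small $\eta_*$, induction shows that $\rho_t\le1/2$ for $t\le T_*$. It also shows that all clients lie in a fixed compact subset of $\Omega$ for $t<T_*$.

From now on, $O(\cdot)$ and $o(\cdot)$ refer to $t\to\infty$. They may depend on the schedule, but they are uniform over the allowed initializations and valid up to $T_*$.

Since $\eta_{t+1}/\eta_t\to1$, we have $\eta_s\le C'(3/2)^{t-s}\eta_t$ for all $s\le t$. Hence $2^{-t}=o(\eta_t)$, and convolution with $(2^{-l})_{l\ge0}$ preserves both $O(\eta_t)$ and $o(\eta_t)$. In particular, $d_t=O(\eta_t)$.

**Step 3: rotation.** Define $P_t(v)=\alpha v+\beta\omega^{2t}v^*$, where

$$\alpha=1+\tfrac i{\sqrt3},\ \ \beta=0\quad\text{(ring)},\qquad\alpha=\tfrac32-\tfrac i{2\sqrt3},\ \ \beta=-\tfrac12+\tfrac i{2\sqrt3}\quad\text{(gossip)}.$$

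Then $P_{t+1}(v)=A_tP_t(v)+v$. For the ring this follows from $\alpha(1-\omega)=2$. For gossip it follows from $\alpha=2+\beta^*$ and $\omega^2\beta=\beta+1$.

We have $\bar u_{t+1}-\bar u_t=O(\eta_t)$ and $\eta_{t+1}-\eta_t=o(\eta_t)$. By (10), the error $\chi_t=\zeta_t-\frac12\eta_tP_t(\bar u_t)$ therefore satisfies $\chi_{t+1}=A_t\chi_t+o(\eta_t)$. It follows that $\chi_t=o(\eta_t)$.

Let $\theta_t$ be the argument of $\bar u_t$, with increments chosen in $(-\pi,\pi]$. Dividing the first line of (10) by $\bar u_t$ gives

$$\theta_{t+1}-\theta_t=\tfrac12\eta_t^2\,\mathrm{Im}\big(\alpha+\beta\omega^{2t}e^{-2i\theta_t}\big)+o(\eta_t^2).$$

Over three consecutive steps the $\beta$-terms sum to $o(\eta_t^2)$. The remaining coefficient $\nu=\frac12\mathrm{Im}\,\alpha$ satisfies $1/8<|\nu|<1/3$ on both networks.

Fix $j$. Put $\phi_t=\operatorname{sign}(\nu)(\theta_t-\arg p_j)$ and $\sigma_{s,t}=\sum_{s\le r<t}\eta_r^2$. Group the steps in threes, leaving at most two over. This gives a time $T\ge1$, depending only on the schedule and $c$, such that

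$$\tfrac18\sigma_{s,t}-\tfrac1{10}\le\phi_t-\phi_s\le\tfrac13\sigma_{s,t}+\tfrac1{10}\qquad(T\le s\le t\le T_*).\tag{12}$$

We take $T$ large enough that, from time $T$ on, single steps change $\phi$ by at most $1/10$ and $t\eta_t^2\ge c$.

**Step 4: time spent far from $p_j$.** Call a time $r$ *good* if $|\bar u_r-p_j|\ge1$, and let $Q=e^{60/c}$. We claim that

$$\sum_{r<t,\ r\text{ good}}\eta_r\ \ge\ \tfrac15\big(\tau_t/Q-Q\tau_T\big)\qquad(t\le T_*).\tag{13}$$

This is trivial for $t\le T$, so let $T<t\le T_*$.

For $r\ge T$, monotonicity gives $\eta_r\tau_r\ge r\eta_r^2\ge c$. Hence $\log(\tau_{r+1}/\tau_r)\le\eta_r/\tau_r\le\eta_r^2/c$. If $\phi$ gains at most $2\pi+\frac1{10}$ between two times $T\le s\le s'\le t$, then (12) gives $\sigma_{s,s'}\le60$, and therefore

$$\tau_{s'}\le Q\tau_s.\tag{14}$$

Shift $\phi$ by a multiple of $2\pi$ so that $\phi_T\in[-5\pi/2,-\pi/2)$. For $l\ge0$, let $t_l$ be the first time in $[T,t]$ at which $\phi\ge(l-\frac12)\pi$, when there is one. If $t_0$ does not exist, then $\tau_t\le Q\tau_T$ by (14), and (13) is trivial. Otherwise $\tau_{t_0}\le Q\tau_T$.

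Consider a completed interval $I_l=[t_l,t_{l+1})$. By (12), $\phi$ stays in $[(l-\frac12)\pi-\frac1{10},(l+\frac12)\pi]$ on it. For odd $l$ this gives $\cos\phi_r\le1/10$. Since $|\bar u_r|\ge1/2$,

$$|\bar u_r-p_j|^2=1+|\bar u_r|\big(|\bar u_r|-2\cos\phi_r\big)\ge1.$$

Thus all times in odd intervals are good.

Across $I_l$ the gain in $\phi$ is within $1/10$ of $\pi$, so (12) gives $8\le\sigma_{t_l,t_{l+1}}\le32$. Let $\Lambda_l=\sum_{r\in I_l}\eta_r$. For two consecutive completed intervals, monotonicity of the rates gives

$$\eta_{t_{l+1}}\Lambda_l\le\sigma_{t_l,t_{l+1}}\le4\sigma_{t_{l+1},t_{l+2}}\le4\eta_{t_{l+1}}\Lambda_{l+1}.$$

Hence $\Lambda_l\le4\Lambda_{l+1}$.

Let $t_{2l}$ be the last crossing time of even index. Pair each even interval before it with the odd interval that follows. The good times then have total weight at least $(\tau_{t_{2l}}-\tau_{t_0})/5$. By (14), $\tau_{t_{2l}}\ge\tau_t/Q$, which proves (13).

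We always have $h_j\ge-\epsilon$, and $h_j(\bar u_r)\ge1-\epsilon$ at good times. Since $\epsilon\le1/(15Q)$, (13) yields

$$\sum_{r<t}\eta_rh_j(\bar u_r)\ge2\epsilon\tau_t-Q\tau_T/5\qquad(t\le T_*).\tag{15}$$

**Step 5: decay of the unstable coordinates.** Let $\mathbf y_j(t)\in\mathbb R^3$ collect the three clients' copies of $y_j$. For $t<T_*$,

$$\mathbf y_j(t+1)=\Big(W(t)-\eta_t\operatorname{diag}_k\big(h_j(u_k(t))+\|y^{(k)}(t)\|^2\big)\Big)\mathbf y_j(t).$$

The diagonal matrix equals $h_j(\bar u_t)I+O(\eta_t)$. On both networks $W(t)$ is normal, and each eigenvalue either equals 1 or has modulus at most $1/2$. Therefore $\|W(t)-aI\|=1-a$ for real $a$ with $|a|\le1/4$. For small $\eta_*$ we conclude that

$$\|\mathbf y_j(t+1)\|\le\exp\big(-\eta_th_j(\bar u_t)+O(\eta_t^2)\big)\|\mathbf y_j(t)\|.$$

Multiply these inequalities, and use (15) and $\sigma_{0,t}=o(\tau_t)$. The bounds are uniform in $j$, so

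$$\|\mathbf y(t)\|\le C_1e^{-\epsilon\tau_t}r_0\qquad(t\le T_*),\tag{16}$$

where $C_1$ does not depend on $r_0$ or on the initialization.

For $t\ge T$ we have $\eta_te^{\epsilon\tau_t}\ge\epsilon\eta_t\tau_t\ge\epsilon c$. Hence $\inf_t\eta_te^{\epsilon\tau_t}>0$. Choose $r_0\le\eta_0$ so that $C_1r_0$ is below this infimum. If $T_*$ were finite, (16) would give $\|\mathbf y(T_*)\|<\eta_{T_*}$, contradicting its definition. Thus $T_*=\infty$.

The run is therefore confined, $\mathbf y(t)\to0$ and $d_t\to0$. Since $\sum_t\eta_t=\infty$, (11) also gives $\rho_t\to0$. All clients approach $\mathcal S$, where $F=0$, while $\min F=-\epsilon^2/4$. Hence $\Delta=\epsilon^2/4$. ∎
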